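# ELIMINATION OF CONSTRAINTS BY UNIFORM SUBSTITUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

The minimization of $f(u)$ subject to smooth constraints $g(u)=0$, $h(u)\le 0$ is considered. The active gradients are assumed linearly independent, and the feasible set $S$ compact and connected. A substitution $u=\varphi(y)$, $y\in\mathbb R^k$, is called uniform if its derivative is bounded and it creates no false second-order stationary points for any smooth objective, not even at infinity.

A uniform substitution exists if and only if some Lipschitz map from a Euclidean space into $S$ lifts to a coarse quotient map to the universal cover. This forces the fundamental group of $S$ to be virtually abelian. The group condition alone is not sufficient, and some feasible sets have a uniform substitution but no periodic one. In contrast, for every such $S$ a weighted mean of two values of $f$ gives a periodic unconstrained problem with no penalty parameter and no false local minima. The constructions use the global geometry of $S$.

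## TABLE OF CONTENTS

1. Introduction
2. Definitions and known results
3. Construction of substitutions. Equality constraints
4. Inequality constraints
5. Consequences of the criterion
6. Examples and numerical considerations
7. References

## 1. INTRODUCTION.

This paper concerns the conversion of the problem

$$\text{minimize } f(u)\quad\text{on}\quad S=\{u\in\mathbb R^n:\ g(u)=0,\ h(u)\le 0\}$$

into an unconstrained one. Here $g$ has $m$ components and $h$ has $p$. Throughout, $g$ and $h$ are $C^\infty$, and $S$ is nonempty, compact and connected. The gradients of the equalities and of the active inequalities are linearly independent at every point of $S$.

Two kinds of exact conversion are in use. The first adds terms to the objective. Mårtensson [1] and Fletcher [2] minimize

$$f+\mu^Tg+cg^Tg,\qquad \mu=-(g_ug_u^T)^{-1}g_uf_u .$$

Mårtensson treats inequalities by squared slack variables. His aim is a well-conditioned problem for ordinary minimization methods, and he identifies the choice of $c$ in advance as the main difficulty. In the recent work [3], [4] the threshold still depends on $f$ and on a region around $S$, and false minima outside that region are not excluded.

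The second kind substitutes $u=\varphi(y)$, as Box [5] did with $u=\sin y$ for a bounded variable. No parameter has to be chosen, every iterate is feasible, and one map serves all objectives. Such maps are used on matrix manifolds [6], and Levin, Kileel and Boumal [7] determine when a given map creates false minima or false second-order stationary points. On an unbounded parameter space such pointwise properties are not enough, because the iterates may stall while escaping to infinity. Escape to infinity is the alternative left open in the convergence theorem of [8].

A substitution will therefore be called *uniform* if its derivative is bounded and every sequence that approaches the second-order necessary conditions, bounded or not, leads only to Karush–Kuhn–Tucker (KKT) points. The question is which feasible sets have one.

The main construction is given in section 3. In section 4 it is combined with slack variables and the multiplier function $\mu$ to obtain two results.

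* A uniform substitution exists if and only if some Lipschitz map $\mathbb R^d\to S$ can follow every path in $S$ up to homotopy, with bounded error and proportional travel (theorem 2). This condition involves only large distances.
* For every $S$ there is a periodic function $H=\alpha_1\,f\circ\varphi_1+\alpha_2\,f\circ\varphi_2$ without false local minima (theorem 3). The weights and maps do not depend on $f$. For $f\in C^3$, approximate second-order stationary points of $H$ give approximate KKT points.

In section 5 it is shown that a uniform substitution requires $\pi_1(S)$ to be virtually abelian, together with a cohomological condition. It is also shown that periodic substitutions do not always suffice when a uniform one exists. Examples are given in section 6. One of them, with three quadratic inequalities in two variables, shows that two terms in $H$ is the least number that works for all $S$.

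The closest earlier results concern compact parameter spaces. Smale [10] and Walsh [11] relate open continuous maps to subgroups of finite index in the fundamental group, and the passages used in section 3 are in the spirit of Walsh's constructions. Saeki [12] and Gay and Kirby [13] remove definite folds from smooth maps to surfaces. Theorem 2 allows any dimension, corners and nonperiodic maps, and gives uniform second-order estimates.

The use of the theorems of Gromov and Pansu in theorem 4 follows Le Donne and Pankka [14], who treat maps of bounded length distortion. Its cohomological part uses a rescaling argument of the kind found in [15]. The idea behind theorem 5, that Lipschitz maps respond to real rather than rational cohomology, comes from quantitative topology [16].

## 2. DEFINITIONS AND KNOWN RESULTS.

The set $S$ is a manifold with corners. Its intrinsic distance $d$ satisfies $|u-u'|\le d(u,u')\le K|u-u'|$ for some $K\ge1$. The universal cover $\tilde S$ carries the lifted length metric, also written $d$. Lifts of maps are marked by a tilde.

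A point $u\in S$ is an *$\varepsilon$-KKT point* if there are $\eta,\lambda$ with

$$|f_u+g_u^T\eta+h_u^T\lambda|\le\varepsilon,\qquad \lambda^j\ge-\varepsilon,\qquad |\lambda^jh^j(u)|\le\varepsilon .$$

By linear independence, a limit of such points with $\varepsilon\to0$ is a KKT point. A point $y$ is *$\varepsilon$-stationary* for an unconstrained function $H$ if

$$|H_y(y)|\le\varepsilon^2,\qquad H_{yy}(y)\ge-\varepsilon I .$$

**Definition 1**

A $C^2$ map $\varphi:\mathbb R^k\to S$ is a *uniform substitution* if

(U1) its derivative is bounded;

(U2) whenever $f$ is smooth, $y_i$ is $\varepsilon_i$-stationary for $f\circ\varphi$, and $\varepsilon_i\to0$, every limit point of $\varphi(y_i)$ is a KKT point.

**Definition 2**

A map $\sigma:\mathbb R^d\to S$ has the *lifting property* if it is Lipschitz and there is a constant $C$ such that, for all $x\in\mathbb R^d$ and $z\in\tilde S$, some $x'$ satisfies

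$$d(\tilde\sigma(x'),z)\le C,\qquad |x'-x|\le C\bigl(1+d(\tilde\sigma(x),z)\bigr).\tag{1}$$

In other words, $\tilde\sigma$ is a coarse quotient map; compare [21]. The same definition is used for other compact target manifolds. The property holds if $\sigma$ is Lipschitz and $\tilde\sigma$ is a quasi-isometry. A constant map has it when the fundamental group is finite.

Put $\mathbb T=\mathbb R/2\mathbb Z$. A *flat space* is a product $X=\mathbb R^a\times\mathbb T^{a'}$, possibly a point. A map on $X$ is also regarded as a map on $\mathbb R^{a+a'}$. A map is *periodic* if it is invariant under a lattice of full rank.

**Lemma 1**

There is $\rho_0>0$ such that, for $u,z\in S$ with $0<|u-z|\le\rho_0$, the point $u$ is not a KKT point for the objective $|\cdot-z|^2$.

Proof: At a KKT point, $z-u=g_u^T\eta+h_u^T\lambda$ with $\lambda\ge0$ supported on the active constraints. Linear independence and compactness give $|(\eta,\lambda)|\le C|z-u|$. By Taylor's formula, $|g_u(z-u)|\le C|z-u|^2$, and $h^j_u(z-u)\le C|z-u|^2$ for active $j$. The scalar product with $z-u$ therefore gives $|z-u|^2\le C'|z-u|^3$. ∎

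**Lemma 2** (Large-scale geometry)

i) If a group acts properly and cocompactly by isometries on a proper length space, it is finitely generated and its orbit maps are quasi-isometries [17, I.8.19]. Hence a continuous equivariant map between two such spaces is a quasi-isometry.

ii) A finitely generated group of polynomial growth has a torsion-free nilpotent subgroup of finite index [18].

iii) A finitely generated torsion-free nilpotent group, with its word metric divided by $j$, converges in the pointed Gromov–Hausdorff sense to a Carnot group as $j\to\infty$. The limit is abelian only if the group is abelian [19].

iv) At almost every point, the blow-ups of a Lipschitz map from $\mathbb R^d$ to a Carnot group converge locally uniformly to a group homomorphism [20].

## 3. CONSTRUCTION OF SUBSTITUTIONS. EQUALITY CONSTRAINTS.

For $p=0$ the feasible set is a manifold without boundary. Since other manifolds are needed later, $M\subset\mathbb R^N$ will be any compact connected smooth submanifold without boundary. The case of a point is trivial, so $\dim M\ge1$ is assumed. The nearest-point projection onto $M$ is denoted by $P$.

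The construction has two stages. First, the bounded error in (1) is made small. Then the small false minima that remain are removed by a subharmonic function. Below, "bounded" means bounded independently of the points and indices involved.

**Insertion of homotopies**

Let $X$ be flat and $\sigma:X\to M$ Lipschitz. Suppose that paths $c_i:[0,1]\to X$ and homotopies $\Gamma_i:[0,1]^2\to M$ are given, with $\Gamma_i(s,0)=\sigma(c_i(s))$ and a common Lipschitz constant. Suppose also that each unit ball contains $c_i(0)$ for a bounded number of indices.

The paths can then be given finitely many colours so that paths of the same colour are more than 1 apart. For each colour choose a tent function of height 1 on $\mathbb T$, with the supports disjoint and avoiding 0. Let $\chi_i$ be the tent for the colour of $i$, and $q_i$ its peak. Call $q\in\mathbb T$ *neutral* if all tents vanish there.

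Extend $c_i$ and $\Gamma_i$ to even functions of $s\in\mathbb T$. For small $\delta<1/2$, define on $X\times\mathbb T^2$

$$t_i=\chi_i(q)\max\{0,\,1-|x-c_i(s)|/\delta\},$$

$$\sigma'(x,s,q)=P\Bigl(\sigma(x)+\sum_i\bigl[\Gamma_i(s,t_i)-\Gamma_i(s,0)\bigr]\Bigr).$$

At most one $t_i$ is positive, and $\sigma'$ is Lipschitz. If no $t_i$ is positive, then $\sigma'=\sigma(x)$. If $t_i>0$, then

$$|\sigma'-\Gamma_i(s,t_i)|\le2\delta\operatorname{Lip}\sigma,\tag{2}$$

and the left side vanishes when $x=c_i(s)$. The space $X$ is identified with $X\times\{(0,0)\}$.

If the homotopies fix end points, then $\sigma'=\sigma(x)$ for $s=0$ and $s=1$. In this case $c_i(0)$ is joined to $c_i(1)$ by the following path of bounded length, called the *passage* of $i$. Move $q$ to $q_i$, follow $(c_i(s),s,q_i)$ for $0\le s\le1$, move $q$ to 0, and move $s$ to 0. Its image under $\sigma'$ is $\Gamma_i(\cdot,1)$, with pauses.

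**Lemma 3** (Tracking)

Let $\sigma:X\to M$ have the lifting property. Let $\rho>0$ be sufficiently small, and let $\mathcal N\subset M$ be finite and $\rho$-dense for the intrinsic distance. Then there are a number $R$ and a smooth map $\sigma^*:X\times\mathbb T^6\to M$, with bounded derivatives of all orders, having the following property.

If $w\in\mathcal N$ and $|\sigma^*(x)-w|\le30\rho$, some path of length at most $R$ starts at $x$, keeps $|\sigma^*-w|\le C_0\rho$, and ends with $|\sigma^*-w|\le\rho$. The constant $C_0$ depends only on $M$.

Proof: Join any two points of $\mathcal N$ at distance at most $3\rho$ by a shortest geodesic, called an edge. Three insertions are made. Constants in $O(\rho)$ depend only on $M$.

*First insertion: stations.* Call the points of $X$ with integer coordinates lattice points. By (1) there is $C_1\ge1$ with the following property. Let $x$ be a lattice point and $\gamma$ a path of length $\ell$ starting at $\sigma(x)$. Then $\gamma$ is homotopic, with fixed ends, to $\sigma\circ c$ followed by a path of length at most $C_1$. Here $c$ joins $x$ to a lattice point and has length at most $C_1(1+\ell)$.

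Consider all pairs $i=(x,[\gamma])$, where $x$ is a lattice point and $[\gamma]$ is the homotopy class of a path of length at most $C_1$ from $\sigma(x)$ to $\mathcal N$. Each lattice point occurs in at least one pair and in a bounded number of pairs. Insert the constant paths $c_i=x$ with $\Gamma_i(s,t)=\gamma(t)$. This gives $\sigma_1$ on $X_1=X\times\mathbb T^2$.

Call $(x,0,q_i)$ a *station*. Its image is $\gamma(1)\in\mathcal N$. As $q$ goes round the circle, $\sigma_1(x,0,q)$ runs out and back along the chosen paths. Thus the arc from $(x,0,0)$ to the station has image homotopic to $\gamma$.

*Second insertion: edges.* Take a station, belonging to $(x,[\gamma])$, and an edge $e$ starting at its image. Apply the property of $C_1$ to $\gamma$ followed by $e$. This gives a path of bounded length in $X_1$, from the given station to another one, whose image is homotopic to $e$ with fixed ends.

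These homotopies can be given a common Lipschitz constant. Indeed, by the Arzelà–Ascoli theorem each image is uniformly close to one of finitely many paths with the same ends, and close paths are joined by projecting the straight homotopy.

Insert them, obtaining $\sigma_2$ on $X_2=X\times\mathbb T^4$. By joining passages one gets:

(A) Every path made of edges that starts at the image of a station lifts, with pauses, to a path from that station to a station. The length of the lift per edge is bounded.

*Third insertion: access to the stations.* Choose a regular grid $\{x_i\}$ in $X_2$ so fine that every point is joined to a grid point by a segment whose image has length at most $\rho$. Let $c_i$ run, for $0\le s\le\frac12$, along a path of bounded length from $x_i$ to a station. Put $\gamma_i(\tau)=\sigma_2(c_i(\tau/2))$.

Divide the reversed path $\gamma_i$ into a bounded number of equal parameter intervals, each with image of length at most $\rho$. Replace the division points by nearest points of $\mathcal N$, and join these by edges. Continue $c_i$ for $\frac12\le s\le1$ by the lift given in (A), using the corresponding intervals. Then $c_i(1)$ is a station. With $\tau(s)=\min\{2s,2-2s\}$,

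$$|\sigma_2(c_i(s))-\gamma_i(\tau(s))|\le5\rho .$$

Insert the homotopies

$$\Gamma_i(s,t)=P\bigl(\sigma_2(c_i(s))+\gamma_i(\min\{\tau(s),1-t\})-\gamma_i(\tau(s))\bigr),$$

which fix end points, taking $2\delta\operatorname{Lip}\sigma_2\le\rho$. By (2), the resulting map $\sigma_3$ satisfies

$$|\sigma_3-\gamma_i(\min\{\tau(s),1-t_i\})|\le11\rho\quad\text{where }t_i>0.\tag{3}$$

We claim:

(B) Every point $(x,s,q)$ is joined to a station by a path of bounded length whose image under $\sigma_3$ has diameter $O(\rho)$.

By symmetry let $0\le s\le1$. The path has three parts.

1. If some $t_i>0$ and $\tau(s)>1-t_i$, decrease $s$ to $(1-t_i)/2$, keeping $x-c_i(s)$ and $q$ fixed. Both $t_i$ and the minimum in (3) stay constant.
2. If $q$ is not neutral, move it down its tent to a neutral value. If some $t_i$ was positive, the minimum in (3) stays equal to $\tau(s)$. Otherwise $\sigma_3$ stays equal to $\sigma_2(x)$.
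3. Move $s$ to 0 and $x$ to a nearby grid point $x_j$, and take the passage of $j$. Its image stays within $10\rho$ of $\gamma_j(0)$.

This proves (B).

Now let $w\in\mathcal N$ be within $31\rho$ of the image of a given point. Use (B), and then lift by (A) a path of edges of length $O(\rho)$ ending at $w$. The image stays within $O(\rho)$ of $w$ and ends at $w$. Finally mollify $\sigma_3$ and apply $P$, changing the map by at most $\rho$. This gives $\sigma^*$. ∎

A periodic substitution for the closed unit ball $D\subset\mathbb R^N$ is also needed.

**Lemma 4** (The ball)

There is a smooth map $\beta$ of $\mathbb T^{2N}$ onto $D$, of rank at least $N-1$ everywhere, such that for all $\theta$

$$\operatorname{dist}(\theta,\beta^{-1}(a))\le C|a-\beta(\theta)|^{1/2}\quad\text{for }a\in D,\tag{4}$$

$$\operatorname{dist}(\theta,\beta^{-1}(a))\le C\bigl(|a-\beta(\theta)|+(1-|\beta(\theta)|)^{1/2}\bigr)\quad\text{for }|a|=1.\tag{5}$$

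Proof: Consider the convex body

$$B=\Bigl\{(a,t)\in\mathbb R^N\times\mathbb R:\ |a|^2+t^2\le1,\ \ t+\tfrac12\ge\tfrac1{8\sqrt N},\ \ |a_i|\le4\bigl(t+\tfrac12\bigr)\Bigr\}.$$

It contains $D\times\{0\}$. Each ray from $(0,-\frac12)$ in a direction $(4\omega,1)$, $\omega\in[-1,1]^N$, meets $B$ in a segment of positive length from the bottom face to the sphere. This gives a diffeomorphism $E:[-1,1]^{N+1}\to B$. The flat faces lie in $t\le-\frac14$, hence over $|a|^2\le\frac{15}{16}$.

Let $\beta_0(\theta)$ be the $a$-component of $E(\sin\pi\theta_1,\dots,\sin\pi\theta_{N+1})$. By compactness it is enough to verify (4) and (5) locally.

Over the interior of $D$, a small change of $a$ is obtained by a proportional move in $B$, namely a convex combination with a point of $D\times\{0\}$. Since $\arcsin$ is Hölder continuous of order $\frac12$, (4) follows there.

Near a point with $|\beta_0|=1$ only the spherical face is present. There $1-|a|^2-t^2=v^2$ for a smooth function $v$, and $(a/|a|,t,v)$ are local coordinates on the torus. In these coordinates $|a|^2=1-t^2-v^2$. Changing $a/|a|$ and the length of $(t,v)$ gives both estimates.

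The rank of $\beta_0$ is at least $N-1$ where $|\beta_0|^2>\frac{15}{16}$, since at most one sine is extremal there. Choose an embedding $\iota:\mathbb T^{N-1}\to\mathbb R^N$, and a cutoff $\chi$ that is supported in the open ball and equals 1 for $|a|^2\le\frac{15}{16}$. Put

$$\beta(\theta,\theta')=\beta_0(\theta)+\varepsilon\,\chi(\beta_0(\theta))\,\iota(\theta').$$

For small $\varepsilon$ and fixed $\theta'$, this is $\beta_0$ followed by a diffeomorphism of $D$ that is the identity near the boundary. Hence (4) and (5) persist. Where $\chi=1$, the derivative in $\theta'$ has rank $N-1$. ∎

**Theorem 1**

Let $X$ be flat and let $\sigma:X\to M$ have the lifting property. Then there are a smooth map $\psi$ of $X\times\mathbb T^{2N+6}$ onto $M$, with bounded derivatives of all orders, and a constant $C$ such that

i) $\operatorname{dist}(y,\psi^{-1}(w))\le C|w-\psi(y)|^{1/2}$ for all $y$ and all $w\in M$;

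ii) for every $y$, the tangent space at $\psi(y)$ has a subspace of codimension at most one in which each unit vector equals $\psi_y(y)\xi$ for some $|\xi|\le C$.

Proof: Choose $r>0$ such that $4r$ is less than the radius of a tubular neighbourhood of $M$, and such that tangent projectors at points at most $6r$ apart differ by at most $\frac14$. Choose $\rho\le r/100$ with $(C_0+1)\rho\le r/8$. Take it also so small that $w+20\rho e$ is within $2\rho$ of $\mathcal N$ for every $w\in M$ and every unit tangent vector $e$ at $w$.

Apply lemma 3, and write $\sigma$ and $X$ for $\sigma^*$ and $X\times\mathbb T^6$. Fix $\delta<\frac18$ with $4\delta\operatorname{Lip}\sigma\le\rho$.

*Subharmonic functions along paths.* Let $b$ be a smooth radial function on $X$, positive exactly for $|x|<4\delta$, with

$$\Delta b\ge0\ \text{ for }|x|\ge\delta,\qquad \Delta b\ge1\ \text{ for }\delta\le|x|\le3\delta .$$

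A multiple of $\exp(-L/(16\delta^2-|x|^2))$ with $L$ large, extended by zero, will do. Choose $A\ge1$ with $\Delta b\ge-A$.

Take a regular grid whose open $\delta$-balls cover $X$. Let $i$ run over the pairs $(x_i,w_i)$ of a grid point and a point of $\mathcal N$ with $|\sigma(x_i)-w_i|\le30\rho$. On the path given by lemma 3 put $x^0=x_i$, and let $x^l$ be the first point after $x^{l-1}$ at distance $2\delta$ from it. The process stops at some $J=J_i\le R/(2\delta)$, and the path ends within $2\delta$ of $x^J$. Define

$$b_i(x)=\sum_{l=1}^{J}A^{l-1}b(x-x^l).$$

This is the chain of barriers familiar from the strong maximum principle. If $\mathbf 1_l$ is the indicator of the open $\delta$-ball about $x^l$, then $\Delta b(x-x^l)\ge\mathbf 1_{l-1}-A\mathbf 1_l$. The sum telescopes to

$$\Delta b_i\ge\mathbf 1_0-A^{J}\mathbf 1_J.\tag{6}$$

Let $D_i$ be the last ball. Then $|\sigma-w_i|\le2\rho$ on $D_i$, and $|\sigma-w_i|\le r/8$ on the support of $b_i$. Each point lies in a bounded number of these sets.

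For every $x$ and every unit tangent vector $e$ at $\sigma(x)$, there is an index $j$ with

$$|x-x_j|<\delta,\qquad |w_j-\sigma(x)-20\rho e|\le2\rho.\tag{7}$$

For this index $x\notin D_j$. Hence $J_j\ge1$, and $b_j(x)$ is bounded below by a positive constant.

*A family of star-shaped sets.* For $z\in\mathbb R^N$ put

$$V(x,z)=\sum_ib_i(x)E_i(z),\qquad E_i(z)=\exp\bigl(\kappa(r^2-|z-w_i|^2)\bigr).$$

For large $\kappa$, we have $V>1$ when $|z-\sigma(x)|\le r/2$, and $V<1$ when $|z-\sigma(x)|\ge2r$. Moreover

$$V_z=-2\kappa V\,(z-\bar w),\qquad |\bar w-\sigma(x)|\le r/8,\tag{8}$$

where $\bar w$ is a weighted mean of the $w_i$.

Thus $K_x=\{z:V(x,z)\ge1\}$ is star-shaped about $\sigma(x)$. Its radial function $T(x,\omega)$ lies in $(r/2,2r)$. By the implicit function theorem, $T$ has bounded derivatives of all orders. Let $\zeta$ be smooth and nondecreasing, zero near 0, with $\zeta(1)=1$. Then

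$$\Phi_x(a)=\sigma(x)+\Bigl(\tfrac r2+\zeta(|a|)\bigl(T(x,a/|a|)-\tfrac r2\bigr)\Bigr)a$$

is a diffeomorphism of $D$ onto $K_x$, bi-Lipschitz uniformly in $x$. The required map is

$$\psi(x,\theta)=P\bigl(\Phi_x(\beta(\theta))\bigr).$$

*$V$ can be increased without changing $P(z)$.* Let $z=\sigma(x)+t\omega$ with $|\omega|=1$ and $r/2\le t\le3r$. We claim that there is a unit vector $(\xi,\nu)$, with $\nu$ normal to $M$ at $P(z)$, such that

$$V(x+\tau\xi,z+\tau\nu)\ge V(x,z)+c\tau^2\qquad(0\le\tau\le\tau_0).\tag{9}$$

Here $c>0$ and $0<\tau_0\le r$ do not depend on $(x,z)$.

Suppose first that the component of $\omega$ tangent to $M$ at $\sigma(x)$ has length less than $\frac12$. Its component normal to $M$ at $P(z)$ then has length more than $\frac12$. By (8), the normal component of $V_z$ has length at least $\kappa Vr/4$, which is bounded below. This gives (9) with $\xi=0$.

Otherwise let $e$ be the direction of the tangent component, and take $j$ from (7). Then $\omega^T(w_j-\sigma(x))\ge8\rho$, so

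$$|z-w_j|^2\le t^2-16t\rho+484\rho^2 .$$

If $x\in D_i$, then $|z-w_i|^2\ge t^2-4t\rho$, which exceeds the last bound by at least $r\rho$. By (6),

$$\Delta_xV\ge E_j-\sum_{i:\,x\in D_i}A^{J_i}E_i\ge E_j\bigl(1-Ce^{-\kappa r\rho}\bigr),$$

with $C$ independent of $\kappa$. Fix $\kappa$ so large that the bracket is at least $\frac12$. Then $V_{xx}$ has an eigenvalue bounded below by a positive constant. Take a unit eigenvector $\xi$ with $V_x^T\xi\ge0$, and $\nu=0$. Taylor's formula gives (9).

*Proof of i).* Since $M$ is compact and connected, it suffices to treat $|w-\psi(x,\theta)|=s^2$ with $s$ small. Let $a=\beta(\theta)$ and $z=\Phi_x(a)$. There is $z'$ with $P(z')=w$ and $|z'-z|\le Cs^2$. If $z'\in K_x$, apply (4) with $x$ fixed.

Otherwise $1-|a|\le Cs^2$ and $1-Cs^2\le V(x,z')<1$. By (9) and the intermediate value theorem, there is $(x'',z'')$ within $Cs$ of $(x,z')$ with $V(x'',z'')=1$ and $P(z'')=w$. The point $a''=\Phi_{x''}^{-1}(z'')$ lies on the unit sphere, within $Cs$ of $a$. By (5), $a''=\beta(\theta'')$ with $|\theta''-\theta|\le Cs$. Then $\psi(x'',\theta'')=w$.

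*Proof of ii).* By lemma 4 and compactness, the derivative of $\Phi_x\circ\beta$ maps the unit ball onto a set containing a disc of fixed radius in a hyperplane. Intersect this hyperplane with the tangent space at $P(z)$. The derivative of $P$ at $z$ maps that tangent space onto itself with bounded inverse, and ii) follows. ∎

## 4. INEQUALITY CONSTRAINTS.

Inequalities are turned into equalities as in [1], except that each slack variable is a vector $v_j\in\mathbb R^3$. Put $N=n+3p$, $w=(u,v_1,\dots,v_p)$, and

$$G(w)=\bigl(g(u),\ h^1(u)+|v_1|^2,\dots,h^p(u)+|v_p|^2\bigr),\qquad M=\{G=0\},\qquad \pi(w)=u .$$

The matrix $G_w$ has full rank on $M$, so $M$ is a compact manifold. The map $\pi:M\to S$ is open and onto. Its fibres are connected, so $M$ is connected.

The fundamental group is unchanged. To see this, consider the continuous section $v_j=(\sqrt{-h^j},0,0)$, which is injective on $\pi_1$. Every loop in $M$ can be moved off the sets $\{v_j=0\}$, since they have codimension three. Their complement is $\{u\in S:h<0\}\times(S^2)^p$, in which every loop deforms into the section. Thus the section is also surjective on $\pi_1$.

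Call a point of a compact Riemannian manifold *nearly $\varepsilon$-stationary* for $F$ if $|\operatorname{grad}F|\le\varepsilon$ there and $\operatorname{Hess}F\ge-\varepsilon$ on a subspace of codimension at most one.

**Lemma 5**

i) Let $\psi$ be as in theorem 1, for any target manifold, and let $F$ be $C^3$. If $y$ is $\varepsilon$-stationary for $F\circ\psi$, with $0<\varepsilon\le1$, then $\psi(y)$ is nearly $C\varepsilon$-stationary for $F$.

ii) If $w$ is nearly $\varepsilon$-stationary for $f\circ\pi$ on $\{G=0\}$, then $\pi(w)$ is a $C\varepsilon$-KKT point.

The constants do not depend on the point or on $\varepsilon$. For related estimates with scalar slacks, see [9].

Proof: i) Let $w=\psi(y)$. By theorem 1 i), every $w'$ within $\varepsilon^2$ of $w$ is the image of a point within $C\varepsilon$ of $y$. The third derivatives of $F\circ\psi$ are bounded, so $F(w')\ge F(w)-C\varepsilon^3$. Taking $w'$ on the geodesic of steepest descent gives $|\operatorname{grad}F|\le C\varepsilon$. The bound on the Hessian follows from theorem 1 ii) and

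$$(F\circ\psi)_{yy}[\xi,\xi]=\operatorname{Hess}F[\psi_y\xi,\psi_y\xi]+(\operatorname{grad}F)^T\psi_{yy}[\xi,\xi].$$

ii) Write $F(w)=f(u)$. Let $(\eta,\lambda)$ be the value at $w$ of the multiplier function $-(G_wG_w^T)^{-1}G_wF_w$, and let $L$ be the Lagrangian with these fixed multipliers. At $w$ we have $\operatorname{grad}F=L_w$, and $\operatorname{Hess}F$ is the restriction of $L_{ww}$ to the tangent space. Hence

$$|f_u+g_u^T\eta+h_u^T\lambda|\le\varepsilon,\qquad 2|\lambda^j||v_j|\le\varepsilon .$$

Since $h^j=-|v_j|^2$, it follows that $|\lambda^jh^j|\le C\varepsilon$.

The variations of $v_j$ alone that are orthogonal to $v_j$ form a subspace of the tangent space of dimension at least two. It therefore contains a unit vector on which the Hessian is at least $-\varepsilon$. On this vector $L_{ww}$ equals $2\lambda^j$. ∎

**Theorem 2** (Criterion)

The set $S$ has a uniform substitution if and only if, for some $d$, a map $\sigma:\mathbb R^d\to S$ has the lifting property. Every uniform substitution has this property itself.

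Given $\sigma$, the substitution $\varphi$ can be chosen on $\mathbb R^k$, $k=d+2n+6p+6$, so that

i) $\varphi$ is smooth with bounded derivatives of all orders, and is periodic if $\sigma$ is;

ii) $\varphi$ is open and onto, so $y$ is a local or global minimizer of $f\circ\varphi$ exactly when $\varphi(y)$ is one for $f$ on $S$;

iii) for each $f\in C^3$ there is $C$ such that $\varphi$ maps the $\varepsilon$-stationary points of $f\circ\varphi$ to $C\varepsilon$-KKT points, for all $0<\varepsilon\le1$.

Proof: *Sufficiency.* Approximate the section $S\to M$ by a smooth map $\iota$ homotopic to it. This map induces an isomorphism of fundamental groups, so its lift is a quasi-isometry by lemma 2 i). Hence $\iota\circ\sigma$ has the lifting property.

Apply theorem 1 with $X=\mathbb R^d$. In the periodic case use $X=\mathbb T^d$, after a linear change of variables. Put $\varphi=\pi\circ\psi$. Statements i) and ii) follow from theorem 1, and iii) from lemma 5. They imply (U1) and (U2).

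*Necessity.* Let $\varphi$ be uniform. Choose $\rho\le\rho_0/4$ so small that distinct points in a fibre of $\tilde S\to S$ are more than $8K\rho$ apart. Let $\mathcal N$ be a finite $\rho$-dense subset of $(S,d)$.

Let $\tilde z$ lie over $z\in\mathcal N$, and suppose that $d(\tilde\varphi(y),\tilde z)<4\rho$. Put $H=|\varphi-z|^2$, and let $\Omega$ be the component of $\{H<16\rho^2\}$ containing $y$. Let $y'$ minimize $H+\varepsilon|\cdot-y|^2$ on $\overline\Omega$. The minimum is at most $H(y)<16\rho^2$, so $y'\in\Omega$. Therefore

$$|y'-y|\le4\rho/\sqrt\varepsilon,\qquad |H_y(y')|\le8\rho\sqrt\varepsilon,\qquad H_{yy}(y')\ge-2\varepsilon I .$$

By (U2) and lemma 1, these inequalities force $d(\varphi(y'),z)\le\rho$ when $\varepsilon$ is small enough, independently of $y$. Since $\mathcal N$ is finite, one $\varepsilon$ serves for all $z$.

The connected set $\tilde\varphi(\Omega)$ lies in the union of the disjoint balls of radius $4K\rho$ about the lifts of $z$. It therefore lies in the ball about $\tilde z$, and $d(\tilde\varphi(y'),\tilde z)\le\rho$.

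Now divide a shortest path from $\tilde\varphi(y)$ to any point of $\tilde S$ into steps shorter than $\rho$. Replace the division points by nearest lifts of points of $\mathcal N$. Consecutive lifts are less than $3\rho$ apart, so the preceding move can be made for each in turn. Each move has length at most $4\rho/\sqrt\varepsilon$. This proves (1), and $\varphi$ is Lipschitz by (U1). ∎

Notice that only (U2) was used to obtain (1).

The criterion fails for many feasible sets. The obstruction disappears if $f$ may be evaluated at two points.

**Theorem 3** (Two evaluations)

Let $k=4n+12p+22$. There are smooth periodic functions $\alpha_1,\alpha_2\ge0$ on $\mathbb R^k$ with $\alpha_1+\alpha_2=1$, and smooth periodic maps $\varphi_i$ into $S$ defined near the support of $\alpha_i$, with the following properties. For every $f\in C^3$, the function

$$H(y)=\alpha_1(y)f(\varphi_1(y))+\alpha_2(y)f(\varphi_2(y))$$

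is $C^3$, and

i) $\min H=\min_Sf$;

ii) at a local minimizer $y$ of $H$, each $\varphi_i(y)$ with $\alpha_i(y)>0$ is a local minimizer of $f$ on $S$, and every local minimizer of $f$ on $S$ arises in this way;

iii) if $y$ is $\varepsilon$-stationary for $H$, with $0<\varepsilon\le1$, and $\alpha_i(y)\ge\frac12$, then $\varphi_i(y)$ is a $C\varepsilon$-KKT point, where $C$ is independent of $y$ and $\varepsilon$.

Proof: Embed $M\subset\mathbb R^N\subset\mathbb R^{N+3}$ in the sphere $\Sigma=S^{N+3}$. Its normal bundle is trivial, of rank $l=m+p+3$. Identify a tubular neighbourhood with $M\times\mathbb R^l$, with points $x=(w,\nu)$.

Let $\alpha(x)$ be a smooth nonincreasing function of $|\nu|$ that equals 2 near $\nu=0$ and vanishes for $|\nu|\ge1$. Let its derivative be negative wherever $0<\alpha<2$, and extend it by zero to $\Sigma$. Put

$$Y=\{(x_1,x_2)\in\Sigma\times\Sigma:\ \alpha(x_1)+\alpha(x_2)=1\}.$$

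One of the two values always lies in $[\frac12,1]$. Hence $Y$ is a compact smooth submanifold of $\mathbb R^{2N+8}$ without boundary.

We show that $Y$ is simply connected. The set $W=\{\alpha\le\frac12\}$ is a deformation retract of $\Sigma\setminus M$, which is simply connected because $l\ge3$. Its boundary $E=M\times S^{l-1}$ is connected. Let $Y_i$ be the part of $Y$ where $\alpha(x_i)\ge\frac12$. Then

$$Y_1\cong E\times W,\qquad Y_2\cong W\times E,\qquad Y_1\cap Y_2=E\times E .$$

The group $\pi_1(Y_1)$ is generated by the first factor of $E\times E$, whose loops contract in $Y_2$. The same holds with the indices exchanged. By van Kampen's theorem, $\pi_1(Y)$ is trivial.

A constant map into $Y$ thus has the lifting property. Theorem 1 gives $\psi:\mathbb T^k\to Y$, since $k=2(2N+8)+6$. For $\psi(y)=(x_1,x_2)$, put $\alpha_i(y)=\alpha(x_i)$. Where $x_i=(w_i,\nu_i)$ lies in the tube, put $\varphi_i(y)=\pi(w_i)$. Then $H=F\circ\psi$, where

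$$F(x_1,x_2)=\alpha(x_1)f(\pi(w_1))+\alpha(x_2)f(\pi(w_2)),$$

and a term is zero when its point is outside the tube.

Clearly $F\ge\min_Sf$. Given $u\in S$, choose $x_1$ over $u$ with $\alpha(x_1)=1$, and $x_2$ outside the support of $\alpha$. Near this point, $F=f(\pi(w_1))$. This proves i) and the second half of ii).

If $\alpha(x_i)>0$, varying $w_i$ alone gives a copy of $M$ in $Y$ on which $F=\alpha(x_i)\,f\circ\pi+\text{const}$. Since $\psi$ and $\pi$ are open, the first half of ii) follows.

For iii), lemma 5 i) shows that $\psi(y)$ is nearly $C\varepsilon$-stationary for $F$. The copies of $M$ with $\alpha(x_i)\ge\frac12$ form a compact family of embeddings. Restriction to one of them changes the Hessian by a bounded multiple of the gradient, and a subspace of codimension at most one restricts to such a subspace. Hence $w_i$ is nearly $C'\varepsilon$-stationary for $f\circ\pi$, and lemma 5 ii) applies. ∎

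## 5. CONSEQUENCES OF THE CRITERION.

**Theorem 4** (Obstructions)

Suppose that $S$ has a uniform substitution on $\mathbb R^k$. Then

i) $\pi_1(S)$ has a subgroup of finite index isomorphic to $\mathbb Z^b$, with $b\le k$;

ii) on the finite cover $\hat S$ belonging to any such subgroup, the product of a basis of $H^1(\hat S;\mathbb R)$ is nonzero in $H^b(\hat S;\mathbb R)$.

Proof: i) By theorem 2, the substitution $\varphi$ satisfies (1). The ball of radius $t$ about $\tilde\varphi(0)$ thus lies within $C$ of the image of a Euclidean ball of radius $C(1+t)$. Since $\varphi$ is Lipschitz, it is covered by $O(t^k)$ balls of fixed radius. By lemma 2 i) and ii), $\pi_1(S)$ has a torsion-free nilpotent subgroup $\Gamma$ of finite index.

Compose $\tilde\varphi$ with a quasi-isometry $\tilde S\to\Gamma$, and divide the metrics of source and target by $j\to\infty$. The additive errors tend to zero. By lemma 2 iii) and the Arzelà–Ascoli theorem, a subsequence converges to a Lipschitz map $\Phi$ from $\mathbb R^k$ to a Carnot group. In the limit, (1) says that for all $x$ and $z$ there is $x'$ with

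$$\Phi(x')=z,\qquad |x'-x|\le C\,d(\Phi(x),z).$$

Blow-ups inherit this property. By lemma 2 iv), some blow-up is a homomorphism of $\mathbb R^k$ onto the Carnot group. That group is therefore abelian, and $\Gamma\cong\mathbb Z^b$ with $b\le k$.

ii) Let $b\ge1$, and let the closed forms $\omega_1,\dots,\omega_b$ represent a basis. Their primitives define an equivariant Lipschitz map $A:\tilde S\to\mathbb R^b$, which is a quasi-isometry.

Apply the two rescalings to $A\circ\tilde\varphi$. A diagonal choice gives points $x_j$ and radii $R_j\to\infty$ such that

$$F_j(\xi)=\bigl(A\tilde\varphi(x_j+R_j\xi)-A\tilde\varphi(x_j)\bigr)/R_j$$

converges locally uniformly to a surjective linear map. Restrict to the unit ball of a $b$-dimensional subspace on which this map is invertible. The $F_j$ have a common Lipschitz constant. By the weak continuity of Jacobians, the integrals of their Jacobians over the ball tend to a nonzero limit.

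If $\omega_1\wedge\dots\wedge\omega_b$ were exact on the compact set $\hat S$, it would have a bounded primitive. Stokes' formula would then make these integrals $O(1/R_j)$, a contradiction. ∎

**Corollary**

Let $\pi_1(S)$ have a subgroup $\mathbb Z^b$ of finite index. If $b\le2$, or if $\tilde S$ is contractible, then $S$ has a periodic uniform substitution in $b+2n+6p+6$ variables.

In particular, if $\dim S\le2$ or $\tilde S$ is contractible, a uniform substitution exists exactly when $\pi_1(S)$ is virtually abelian.

Proof: In both cases the inclusion of the subgroup is induced by a map $\mathbb T^b\to S$, which may be taken smooth. Its lift is a quasi-isometry, so theorem 2 applies. A compact manifold of dimension at most two with virtually abelian fundamental group has $b\le2$. ∎

The criterion cannot in general be reduced to maps from tori.

**Theorem 5** (Aperiodicity)

There is a feasible set, defined by one regular smooth inequality, which has a uniform substitution but has no periodic uniform substitution in any number of variables.

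Proof: Take the standard $\mathbb Z^6$-periodic triangulation of $\mathbb R^6$ with vertex set $\mathbb Z^6$, ordered lexicographically. Let $\delta$ now denote the coboundary, and $\cup$ the cup product of cochains. Let $e$ be a periodic integer 2-cocycle representing $e_1e_2+e_3e_4+e_5e_6$ on $\mathbb R^6/\mathbb Z^6$. Integer and fractional parts of cochains are taken simplex by simplex.

On $\mathbb R^6$ write $e=\delta a$. Put $\vartheta=\lfloor\sqrt2a\rfloor-\sqrt2a$ and

$$x=\delta\lfloor\sqrt2a\rfloor=\sqrt2\,e+\delta\vartheta .$$

Then $x$ is a bounded integer cocycle, and

$$x\cup x-2\,e\cup e=\delta z,\qquad z=\vartheta\cup x+\sqrt2\,e\cup\vartheta ,$$

with $z$ bounded. The left side also has an integer primitive $y_0$, and $y_0-z=\delta c$ for a real cochain $c$. Therefore

$$y=y_0-\delta\lfloor c\rfloor=z+\delta(c-\lfloor c\rfloor)$$

is a bounded integer cochain with

$$\delta y=x\cup x-2\,e\cup e.\tag{10}$$

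Identify two simplices if they are translates and carry the same values of $x$ and $y$ on corresponding faces, as is done for tilings in [22]. Since $x$ and $y$ are bounded and integral, the quotient $Q$ is a finite complex.

The natural map $Q\to\mathbb R^6/\mathbb Z^6$ is bijective on the 1-skeleton and surjective on 2-cells. The two complexes thus have the same generators and relations, and $\pi_1(Q)=\mathbb Z^6$. Equation (10) descends to $Q$, so $[x]^2=2[e]^2$ there.

Subdivide $Q$ and embed it piecewise linearly in some $\mathbb R^n$. Let $S=\{h\le0\}$ be a smooth regular neighbourhood, with 0 a regular value of $h$. The quotient map $\mathbb R^6\to Q\subset S$ has finitely many affine pieces up to translation, so it is Lipschitz. Its lift restricts to the orbit map on $\mathbb Z^6$ and is thus a quasi-isometry. By theorem 2, $S$ has a uniform substitution.

Suppose that there were a periodic one. By (1) its lift has coarsely dense image, so its period lattice maps to a subgroup of finite index in $\pi_1(Q)$. Choosing six suitable periods gives a map $\mathbb T^6\to Q$ whose composition with $Q\to\mathbb R^6/\mathbb Z^6$ is an isomorphism on rational cohomology. Hence $\xi^2=2e^2$ for some $\xi\in\Lambda^2\mathbb Q^6$.

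Identify $\Lambda^4\mathbb Q^6$ with the dual of $\Lambda^2\mathbb Q^6$. The Pfaffian is then an $SL_6(\mathbb Q)$-invariant cubic form $I$ on $\Lambda^4\mathbb Q^6$, which we normalize by $I(e^2)=1$. A rational change of basis of determinant one brings $\xi$ to the form $a_1e_1e_2+a_2e_3e_4+a_3e_5e_6$. Thus $I(\xi^2)=(a_1a_2a_3)^2$ is a rational square. But $I(2e^2)=8$. ∎

## 6. EXAMPLES AND NUMERICAL CONSIDERATIONS.

The first example is a ball with two obstacles,

$$|u|^2\le16,\qquad |u-2e_1|^2\ge1,\qquad |u+2e_1|^2\ge1,$$

where $e_1$ is the first coordinate vector. For $n\ge3$ the set is simply connected and has a periodic uniform substitution. For $n=2$ its fundamental group is free on two generators, and no uniform substitution exists in any number of variables. A version of theorem 3 with one term would be such a substitution, so two terms are necessary.

The failure for $n=2$ is severe. Let $\varphi$ satisfy only (U2), and let $L(t)$ be the maximum of $|\varphi_y|$ on $|y|\le t$. Since (1) still holds, a ball of radius $t$ in $\tilde S$ is covered by $O\bigl((1+tL(C+Ct))^k\bigr)$ balls of fixed radius. The free group grows exponentially, so $L(t)$ grows at least exponentially.

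The second example has six variables and the constraints

$$u_1^2+u_2^2=u_3^2+u_4^2=u_5^2+u_6^2=1,\qquad u_1+u_3+u_5\le2 .$$

Without the inequality, three angles give a uniform substitution. The inequality removes an open ball from the torus. The fundamental group is still $\mathbb Z^3$, but $H^3(S;\mathbb R)=0$. By theorem 4 ii), no uniform substitution remains.

For $f\in C^3$, the functions of theorems 2 and 3 are bounded and have Lipschitz Hessians. From any starting point, the cubically regularized Newton method [23] therefore yields an $O(\varepsilon)$-KKT point in $O(\varepsilon^{-3})$ iterations. A derivative of the new objective requires derivatives of $f$ of no higher order, at one or two feasible points, whereas the function of [1] requires one order more. The new objective is also linear in $f$, so unbiased estimates of $f$ and its derivatives give unbiased estimates for it.

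These are existence results. The maps are built once for each feasible set, but from its global geometry and not from local values of $g$ and $h$. The constants have not been estimated and may be very large, and no numerical experiments have been made. Minimizers in the new variables are generally not isolated, and no bound on the condition number of the Hessian is claimed. The negative results concern substitutions only, and do not apply to functions with an added penalty term.
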